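\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{What Is a Necrotic Option Worth? Random Policies\\and an Exact Exchange Rate in Option-Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The policies inside option-critic's options can freeze early in training, a
failure that Liu and Jing call necrosis. We ask what the frozen policies know
about the task, and what a pool of them can achieve. First, when every step has a
cost, they know nothing. With the standard tabular critic they are independent,
uniformly random deterministic policies, outside an event of probability below
$10^{-20}$ at the published hyperparameters. With no fitted parameter, this
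predicts joint necrosis rates of $59.2$, $36.5$, $15.6$ and $3.9$ percent, against
the reported $59.0$, $36.5$, $15.5$ and $3.9$. Second, we find in closed form the
least $\eps$ such that $K$ such options, optimally routed, match the best
$\eps$-greedy policy in expectation in every MDP. When actions can slip, the
number of options needed is bounded independently of the state count and the
horizon. Third, on the square grid without slip there is a sharp transition. Four
options reach a cone of goals by shortest paths with probability bounded away from
zero, while three lose a constant factor.
\end{abstract}

\section{Introduction}

Option-critic trains a set of options and a router that chooses among them
\citep{sutton1999,bacon2017}. \citet{liu2026} examined why its performance on
FourRooms improves with the number of options $K$. They found that an option's
policy commits early in each state, often to a wrong action, and that a larger
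pool makes it rarer for all options to be wrong at once. They summarised this by
an effective number of independent options, $\kappa$. It came out below $K$, which
they attributed to training the options together.

That account leaves the distribution of the committed actions unspecified. The
options share trajectories and a critic, and the router steers experience towards
those that look good. One would expect them to be weakly informed and correlated
in some complicated way. We determine the distribution for tasks with step costs,
the setting of the main coverage measurements, and then work out what such a pool
can do. There are three results.

\textbf{The options are independent random policies.} In each state, an option
commits to the second distinct action it tries there. The transitions, the goal,
the router and the termination rule have no influence on which action that is
(Theorem~\ref{thm:blind}). This reproduces the reported necrosis rates and values
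of $\kappa$. The shortfall of $\kappa$ from $K$ requires no dependence between
options. It arises because some cells have two acceptable actions and others have
one.

\textbf{Options trade against action noise at an exact rate.} A pool that lacks
the right action in a state lacks it on every visit, so its errors can form traps.
We determine the worst-case cost of this persistence, for every number of options,
number of actions, discount and slip probability (Theorem~\ref{thm:rate}). One
consequence is that at slip $1/3$, five random options solve every maze in
expected time linear in its size.

\textbf{Without slip, shortest paths need exactly four options.} On an open grid
the router can steer around necrotic states, and the problem becomes one of
percolation. Three options reach arbitrarily distant goals with probability
bounded below. Four are necessary and sufficient to do so without detours in a
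cone of directions (Theorem~\ref{thm:grid}).

\section{Setup}
\label{sec:setup}

\paragraph{Option-critic.}
There are finitely many states, $A\ge2$ actions and $K$ options, and the discount
is $\gamma\in(0,1)$. Option $o$ samples from
$\pi_o(a\,|\,s)\propto\exp(w_o(s,a)/\tau)$, with no added exploration. After a
transition $(s,o,a,r,s')$ the critic forms the intra-option target of
\citet{bacon2017},
\[
y=r+\gamma\Bigl[(1-\beta_o(s'))\,Q_\Omega(s',o)+\beta_o(s')\max_{o'}Q_\Omega(s',o')\Bigr],
\]
with $y=r$ if $s'$ is terminal. Both $Q_\Omega(s,o)$ and $Q_U(s,o,a)$ are updated
by $Q\leftarrow(1-\lambda)Q+\lambda y$, where $\lambda\in(0,1)$. The actor update is
\begin{equation}
\label{eq:actor}
w_o(s,\cdot)\leftarrow w_o(s,\cdot)+\alpha\bigl(Q_U(s,o,a)-Q_\Omega(s,o)\bigr)
\bigl(e_a-\pi_o(\cdot\,|\,s)\bigr),
\end{equation}
with $e_a$ the indicator of $a$. It may read the critic before or after the
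critic's update. The tables $w$, $Q_\Omega$ and $Q_U$ start at zero. The router and
the termination probabilities $\beta_o$ may depend on the history in any way.
\citet{liu2026} use $\tau=10^{-3}$, $\alpha=0.25$, $\lambda=0.5$ and at most $10^6$
training steps.

\paragraph{Necrosis.}
An option is necrotic at $s$ if its preferred action lies outside the set
$A^\star(s)$ of acceptable actions. Write $D_o$ for this event and $D=\bigcap_oD_o$
for joint necrosis. Probabilities average over runs and over a uniform non-goal
state. The effective option count solves $\Pr(D)=\Pr(D_o)^\kappa$.

\paragraph{Random pools.}
A \emph{random pool} is a table $\sigma=(\sigma_o(s))_{o,s}$ of independent uniform
actions. Let $V_\sigma$ be the optimal value when only
$\sigma_1(s),\dots,\sigma_K(s)$ are available at $s$. No router and termination
rule over these options can exceed $V_\sigma$, and the best router with
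$\beta\equiv1$ attains it.

\section{Necrotic options are independent random policies}
\label{sec:blind}

\begin{theorem}[The law of the options]
\label{thm:blind}
Suppose every reward is at most $-c<0$, and put
$G=(\alpha/\tau)\lambda(1-\lambda)c$. Training can be coupled with a random pool
$\sigma$ so that, with probability at least $1-(A-1)Te^{-G}$, after each of the
first $T$ steps every pair $(s,o)$ is in one of two conditions:
\begin{enumerate}
\item[(i)] it has executed at most one distinct action, and $w_o(s,\cdot)=0$;
\item[(ii)] it is committed: $w_o(s,\sigma_o(s))-w_o(s,a)\ge\tau G$ for all
$a\ne\sigma_o(s)$.
\end{enumerate}
A pair remains in (i) after $n\ge1$ visits with probability at most $A^{1-n}$. The
same $\sigma$ serves for all such MDPs on the given states and actions, and for
all routers and termination rules.
\end{theorem}

While only one action has been tried, $Q_U$ and $Q_\Omega$ receive identical
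updates, so the advantage is zero. The second action still has its initial value
of zero, whereas $Q_\Omega$ has become negative. Its advantage is therefore
positive whatever it does. Appendix~\ref{app:blind} gives the proof.

At the published settings with unit cost, $G=62.5$ and the exceptional event has
probability below $3\times10^{-21}$. Two coupled agents trained to reach different
goals thus agree at every pair where both have committed.

\paragraph{The reported coverage curve follows.}
Put $f(s)=1-|A^\star(s)|/A$ and let $\langle\cdot\rangle$ average over states. A
random pool has
\[
\Pr(D_o)=\langle f\rangle,\qquad \Pr(D)=\langle f^K\rangle,\qquad
\kappa=\frac{\ln\langle f^K\rangle}{\ln\langle f\rangle}.
\]
FourRooms has $65$ cells with two acceptable actions and $38$ with one, so
\begin{equation}
\label{eq:fourrooms}
\Pr(D)=\frac{65\,(1/2)^K+38\,(3/4)^K}{103}.
\end{equation}
Table~\ref{tab:fit} compares this with the measurements, taking every pair to have
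committed by the end of training. The predicted single-option rate is $59.22\%$ at
every $K$. The reported rates are $59.04\%$ at $K=1$ and $59.35\%$ at $K=8$. The
predicted fall in joint necrosis from one option to eight is $55.28$ points. The
reported fall is $55.11$ with learned termination and $54.66$ with $\beta\equiv1$.
The last is the worst fit, about $2.2$ standard errors away.

\begin{table}[t]
\centering
\caption{\textbf{A random pool reproduces the measured coverage.} Predictions use
\eqref{eq:fourrooms}. Measurements are the constant-cost results of
\citet{liu2026}, over $350$ seeds.}
\label{tab:fit}
\begin{tabular}{lcccc}
\toprule
& $K=1$ & $K=2$ & $K=4$ & $K=8$\\
\midrule
Joint necrosis, predicted (\%) & 59.22 & 36.53 & 15.62 & 3.94\\
Predicted standard error & 0.25 & 0.24 & 0.18 & 0.10\\
Joint necrosis, reported (\%) & 59.0 & 36.5 & 15.5 & 3.9\\
\midrule
$\kappa$, predicted & 1 & 1.92 & 3.54 & 6.17\\
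$\kappa$, reported & 1 & 1.92 & 3.55 & 6.20\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Why $\kappa$ falls short of $K$.}
By Jensen's inequality, $\kappa<K$ whenever $K\ge2$ and $f$ is not constant. In
FourRooms, $\kappa/K$ tends to $\ln(4/3)/\ln(103/61)\approx0.55$. The estimate that
$K$ options amount to about $K/2$ independent ones is therefore explained by the
floor plan.

\section{Options trade against action noise at an exact rate}
\label{sec:rate}

Say that an MDP has \emph{slip} $p\in[0,1)$ if, for some kernels $P_0$ and $N$,
\[
P(\cdot\,|\,s,a)=(1-p)P_0(\cdot\,|\,s,a)+pN(\cdot\,|\,s),\qquad
N(s'\,|\,s)\ge P_0(s'\,|\,s,a)/A\quad(s'\ne s).
\]
This covers replacing the action by a uniform one, and moving to a uniformly
chosen free neighbour on a grid. Every MDP has slip $0$. Rewards $r(s,a)$ are
arbitrary in this section.

Let $V^\eps$ be the best value among policies that give every action probability
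at least $\eps/A$. An $\eps$-greedy policy attains it. Define
\begin{equation}
\label{eq:rate}
\Lambda=1+\frac{\gamma(1-p)}{1-\gamma+\gamma p/A},\qquad x=1-\frac1A,\qquad
\eps_K=\frac{\Lambda x^{K-1}}{1+(\Lambda-1)x^K}.
\end{equation}

\begin{theorem}[Exact exchange rate]
\label{thm:rate}
Fix $A,K,\gamma,p$ and $\eps\in[0,1]$. The inequality
\[
\E\,V_\sigma(s)\ge V^\eps(s)
\]
holds at every state of every finite MDP with $A$ actions, discount $\gamma$ and
slip $p$ if and only if $\eps\ge\eps_K$.
\end{theorem}

Since $\Lambda\le\min\{A/p,\,1/(1-\gamma)\}$, it suffices to take
$K\ge1+A\ln(A/(p\eps))$ when $p>0$, whatever the size of the MDP and the horizon.
With four actions and $p=1/3$, formula~\eqref{eq:rate} shows that seventeen options
match the best $0.1$-greedy policy at every discount. The router in the proof
ranks the actions of each state in advance and takes the best one on offer.

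The proof rests on the following lemma, which carries the auxiliary chain of
\citet{kalikow1981} over to MDPs.

\begin{lemma}[Frozen errors and fresh errors]
\label{lem:kalikow}
In an MDP with slip $p$, let $b$ be a random deterministic policy whose actions
$b(s)$ are independent across states. For each $s_0$ there is a stationary policy
$\tilde\pi$ with $V^{\tilde\pi}(s_0)=\E V^b(s_0)$ such that, for every state $s$ and
action set $B$,
\[
\tilde\pi(B\,|\,s)\le\frac{\Lambda q}{1+(\Lambda-1)q},\qquad q=\Pr(b(s)\in B).
\]
\end{lemma}

So freezing an error multiplies its effective odds by at most $\Lambda$. This
gives a precise sense in which joint necrosis governs attainable performance. The
independence across states that it needs is supplied by Theorem~\ref{thm:blind}.

\paragraph{A fixed number of options solves every maze.}
A \emph{maze} is a connected set of $S$ cells of $\mathbb Z^2$, one of which is the
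goal. There are four moves, a blocked move has no effect, and the chosen move is
replaced by a uniform one with probability $p\in(0,1)$. Let $T_\sigma(s)$ be the
best router's expected number of steps from $s$ to the goal.

\begin{corollary}[Mazes]
\label{cor:maze}
Let $\bar\eps$ be the value of $\eps_K$ at $A=4$ and $\Lambda=4/p-3$.
\begin{enumerate}
\item[(i)] If $(3/4)^{K-1}<p$, then $\bar\eps<1$, and in every maze and from every
start,
\[
\E T_\sigma(s)\le\frac{4S}{(1-p)(1-\bar\eps)}.
\]
\item[(ii)] If $4^K-3^K<4/p-3$, then in a straight corridor with the goal at one
end, $\E T_\sigma(s)$ grows exponentially in $S$ from every other cell.
\end{enumerate}
\end{corollary}

As $p\to0$, therefore, $\Theta(\log(1/p))$ options are necessary and sufficient for
linear expected time in all mazes. At $p=1/3$, five suffice and two do not.
Appendix~\ref{app:rate} contains the proofs for this section.

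\section{Without slip, shortest paths need exactly four options}
\label{sec:grid}

When $p=0$ and $\gamma\to1$, Theorem~\ref{thm:rate} gives no guarantee for any
fixed $K$, because one necrotic state can block the only route. Open space offers
other routes. Place a random pool on $\mathbb Z^2$ with the four deterministic
moves. Let $L_K(g)$ be the fewest steps in which a router can travel from the
origin to $g$, and let $|g|$ be the $\ell_1$ norm.

\begin{theorem}[Thresholds on the square grid]
\label{thm:grid}
There are absolute constants $C,\eta,\delta>0$ such that for every
$g=(g_1,g_2)\ne0$:
\begin{enumerate}
\item[(a)] $\Pr(L_1(g)<\infty)\le(3/4)^{|g|-1}$.
\item[(b)] If $K\ge3$, then $\Pr(L_K(g)\le C|g|)\ge\eta$.
\item[(c)] If $K\le3$, then $\Pr(L_K(g)\le(1+\delta)|g|)\le Ce^{-\eta|g|}$.
\item[(d)] If $K\ge4$ and $\bigl||g_1|-|g_2|\bigr|\le\delta|g|$, then
$\Pr(L_K(g)=|g|)\ge\eta$.
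\end{enumerate}
\end{theorem}

With four options, every non-goal state is jointly necrotic with probability at
least $1/16$. Even so, there is a fixed positive chance that this costs no steps
at all, however distant the goal. Some restriction on direction is needed in (d),
since a goal on an axis has only one shortest path. The probabilities in (b) and
(d) cannot tend to one at fixed $K$, since the origin may lie in a closed
two-cycle. Appendix~\ref{app:grid} gives the proof.

\section{Related work}

\paragraph{Necrosis and early commitment.}
\citet{liu2026} identified the one-update commitment and described its outcome as
nearly arbitrary. Their theorems concern termination, and their account of
coverage is empirical. Saturation of softmax policies and the committal effect of
baselines were analysed by \citet{mei2020} and \citet{chung2021}.
Theorem~\ref{thm:blind} adds the joint law over all states and options, with a
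learned critic. That independently produced components fail together when inputs
vary in difficulty is known from software reliability \citep{eckhardt1985}.

\paragraph{Random action sets.}
\citet{boutilier2018} study MDPs whose available actions are redrawn on each
visit. \citet{georgakopoulos2020} study a walk that is offered two fresh random
neighbours per step, and show that it can simulate the biased walk of
\citet{azar1996} with bias equal to the reciprocal of the maximum degree.
Formula~\eqref{eq:rate} gives that bias at $K=2$ and $\Lambda=1$. A pool is drawn
only once, and Theorem~\ref{thm:rate} determines what this costs.

\paragraph{Random environments.}
Averaging occupancy measures into an auxiliary chain is due to
\citet{kalikow1981}. The ranked router, the comparison with $\eps$-greedy control
and the sharp constant are our additions. The corridor calculation follows
\citet{solomon1975}. Lattices in which each site picks a few neighbours are
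studied by \citet{coupier2024} and \citet{baumler2025}. Parts (b) and (d) of
Theorem~\ref{thm:grid} use the site-by-site comparison of \citet{mcdiarmid1980} and
\citet{baumler2025} together with classical thresholds. Part (c) needs a separate
argument. The link between exact shortest paths and oriented percolation goes back
to \citet{durrett1981}.

\section{Discussion}

With step costs and a cold softmax, option-critic draws $K$ random actions in each
state and then learns which of them to use. Everything it learns about the task is
held outside the intra-option policies. Such a pool can still be effective at
small $K$, so an improving curve against $K$ does not show that the options have
learned anything. A frozen random pool is the natural control for such curves, and
$\langle f^K\rangle$ is the natural baseline for claims about diversity.

\paragraph{Limitations.}
\citet{liu2026} do not print their critic update or its initialisation. We assume
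the standard ones, and Table~\ref{tab:fit} is our evidence that the conclusion
applies to their runs. Theorem~\ref{thm:blind} covers training lengths well below
$e^G$. It does not cover sparse rewards, lower-level exploration or neural
policies. Sections~\ref{sec:rate} and~\ref{sec:grid} concern the best router. Their
negative results bind every router, but a noisy learned router need not attain
their positive ones. The expectations in Section~\ref{sec:rate} average over pools
and can be dominated by rare ones.

\paragraph{Future work.}
We have not decided whether two options suffice in Theorem~\ref{thm:grid}(b). That
pool is the model of \citet{coupier2024} at edge density $7/16$, slightly below
their simulated threshold of $0.45$, so we expect that they do not. The exact
threshold between the two cases of Corollary~\ref{cor:maze} is also open.

\subsection*{Reproducibility statement}
We ran no experiments. All measured values are quoted from \citet{liu2026}. The
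standard errors in Table~\ref{tab:fit} are
$\bigl(\sum_sf(s)^K(1-f(s)^K)\bigr)^{1/2}/(103\sqrt{350})$, in percentage points.

\appendix

\section{Proof of Theorem~\ref{thm:blind}}
\label{app:blind}

By induction, all critic entries are nonpositive and every target is at most $-c$.
Hence $Q_\Omega(s,o)\le-\lambda c$ once $(s,o)$ has been visited.

Give each pair $(s,o)$ its own sequence $u_1,u_2,\dots$ of independent uniform
actions. Let $J$ be the first index with $u_J\ne u_1$, and set $\sigma_o(s)=u_J$.
By symmetry this action is uniform. It depends only on the pair's own sequence, so
$\sigma$ is a random pool, defined without reference to the MDP or the upper
level. Also $\Pr(J>n)=A^{1-n}$.

Let the pair execute $u_j$ on its $j$th visit for $j\le J$, and sample with fresh
randomness afterwards. During the visits $j<J$, the entries $Q_U(s,o,u_1)$ and
$Q_\Omega(s,o)$ start equal and receive the same updates, so $w_o(s,\cdot)$ stays
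zero. The policy is therefore uniform at every visit $j\le J$. The event
$\{j\le J\}$ depends only on $u_1,\dots,u_{j-1}$, and $u_j$ is independent of the
history before that visit. So this construction has the law of the algorithm.

Write $\Delta=Q_U(s,o,\sigma_o(s))-Q_\Omega(s,o)$. Just before visit $J$ the first
term is zero, so $\Delta\ge\lambda c$. Each execution of $\sigma_o(s)$ moves both
terms towards the same target, which multiplies $\Delta$ by $1-\lambda$. By
\eqref{eq:actor}, it also raises $w_o(s,\sigma_o(s))-w_o(s,a)$, for
$a\ne\sigma_o(s)$, by
\[
\alpha\Delta\bigl(1-\pi_o(\sigma_o(s)\,|\,s)+\pi_o(a\,|\,s)\bigr).
\]
At visit $J$ the bracket equals one, so in either update order the increase is at
least $\alpha\lambda(1-\lambda)c=\tau G$. For as long as the pair keeps executing
$\sigma_o(s)$, $\Delta$ stays positive and these differences do not decrease.

The conclusion can thus fail only if a committed pair executes another action.
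Until that first happens, its conditional probability at each step is at most
$(A-1)e^{-G}$. A union bound over $T$ steps finishes the proof. \qed

\section{The value of a random pool}
\label{app:rate}

\subsection{Proof of Lemma~\ref{lem:kalikow}}

Let $g_b(s)$ be the expected discounted number of visits to $s$ under $b$, starting
from $s_0$. It satisfies
\[
g_b(s')=\mathbf 1\{s'=s_0\}+\gamma\sum_sg_b(s)P(s'\,|\,s,b(s)).
\]
Put $\bar g=\E g_b$ and
$\tilde\pi(a\,|\,s)=\E[g_b(s)\mathbf 1\{b(s)=a\}]/\bar g(s)$. Where $\bar g(s)=0$,
let $\tilde\pi(\cdot\,|\,s)$ be the law of $b(s)$, which obeys the claimed bound.
Taking expectations shows that $\bar g$ solves the occupancy equation of
$\tilde\pi$, whose solution is unique. Hence
\[
V^{\tilde\pi}(s_0)=\sum_{s,a}\bar g(s)\tilde\pi(a\,|\,s)r(s,a)=\E V^b(s_0).
\]

Now fix $s$ and condition on the actions of $b$ at all other states. Let $h(s')$ be
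the expectation of $\gamma^t$, where $t\ge0$ is the time to hit $s$ from $s'$. Then
$h(s)=1$, and $h$ does not depend on $b(s)$. Summing over returns to $s$ gives
\[
g_b(s)=\frac{h(s_0)}{Z_{b(s)}},\qquad
Z_a=1-\gamma\sum_{s'}P(s'\,|\,s,a)h(s')=1-\gamma+\gamma p\nu+\gamma(1-p)d_a,
\]
where $d_a$ and $\nu$ are the means of $1-h$ under $P_0(\cdot\,|\,s,a)$ and
$N(\cdot\,|\,s)$. We have $0\le d_a\le1$. Since $1-h(s)=0$, the slip condition gives
$\nu\ge d_a/A$. So for any actions $a$ and $a'$,
\[
\frac{Z_a}{Z_{a'}}\le1+\frac{\gamma(1-p)d_a}{1-\gamma+\gamma p\,d_a/A}\le\Lambda .
\]
The conditioning leaves the law of $b(s)$ unchanged. Therefore
\[
(1-q)\,\E[g_b(s)\mathbf 1\{b(s)\in B\}]\le\Lambda q\,\E[g_b(s)\mathbf 1\{b(s)\notin B\}],
\]
first conditionally and then unconditionally. Dividing by $\bar g(s)$ gives
$(1-q)\tilde\pi(B\,|\,s)\le\Lambda q(1-\tilde\pi(B\,|\,s))$, which is the claim. \qed

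\subsection{Proof of Theorem~\ref{thm:rate}}

\paragraph{Sufficiency.}
Let $\eps_K\le\eps\le1$ and put $Q=r+\gamma PV^\eps$. At each state, number the
actions so that $Q(s,1)\ge\dots\ge Q(s,A)$. The Bellman equation for $V^\eps$ reads
\[
V^\eps(s)=(1-\eps)Q(s,1)+\frac\eps A\sum_aQ(s,a).
\]
Let $b(s)$ be the lowest-numbered action that the pool offers at $s$. These actions
are independent across states. If $B_m$ is the set of the $m$ highest-numbered
actions and $z=m/A$, then $\Pr(b(s)\in B_m)=z^K$. Fix $s_0$.
Lemma~\ref{lem:kalikow} gives
\[
\tilde\pi(B_m\,|\,s)\le\frac{\Lambda z}{\psi(z)},\qquad
\psi(z)=z^{1-K}+(\Lambda-1)z .
\]
The function $\psi$ is convex on $(0,1]$, and
$\psi(x)=\Lambda/\eps_K\ge\Lambda=\psi(1)$. Convexity then forces
$\psi(z)\ge\psi(x)$ for all $z\le x$. Hence $\tilde\pi(B_m\,|\,s)\le\eps m/A$ for
$1\le m<A$. Summation by parts gives
\begin{align*}
\sum_a\tilde\pi(a\,|\,s)Q(s,a)
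&=Q(s,1)-\sum_{m=1}^{A-1}\tilde\pi(B_m\,|\,s)\bigl(Q(s,A-m)-Q(s,A-m+1)\bigr)\\
&\ge Q(s,1)-\sum_{m=1}^{A-1}\frac{\eps m}{A}\bigl(Q(s,A-m)-Q(s,A-m+1)\bigr)
=V^\eps(s).
\end{align*}
This holds at every state, so iterating the Bellman operator of $\tilde\pi$ gives
$V^{\tilde\pi}\ge V^\eps$. Thus
$\E V_\sigma(s_0)\ge\E V^b(s_0)=V^{\tilde\pi}(s_0)\ge V^\eps(s_0)$.

\paragraph{Necessity.}
Take one state with reward $-1$ and an absorbing goal with reward $0$. Under $P_0$,
action $1$ reaches the goal and the others stay put. Let $N$ be the average of
$P_0$ over actions, and put $Z=1-\gamma+\gamma p/A$. A policy that avoids action
$1$ with probability $v$ has value $-1/\bigl(Z(\Lambda-(\Lambda-1)v)\bigr)$. The
pool lacks action $1$ with probability $x^K$. So
\[
\E V_\sigma=-\frac{1+(\Lambda-1)x^K}{Z\Lambda},\qquad
V^\eps=-\frac1{Z(\Lambda-(\Lambda-1)x\eps)}.
\]
The second expression is strictly decreasing on $[0,\eps_K]$ and equals the first
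at $\eps_K$. Hence $\E V_\sigma<V^\eps$ whenever $\eps<\eps_K$. \qed

\subsection{Proof of Corollary~\ref{cor:maze}}

Write $\bar\Lambda=4/p-3$.

\paragraph{Upper bound.}
Since $\bar\Lambda-\frac34(\bar\Lambda-1)=1/p$, the inequality $\bar\eps<1$ is
equivalent to $(3/4)^{K-1}<p$. Put $z=\sqrt{p+(1-p)\bar\eps}<1$. Let $d$ be the maze
distance to the goal, and let $s^a$ be the result of move $a$ from $s$. Consider
the walk that makes move $a$ with probability proportional to $z^{d(s)+d(s^a)}$.
Every move has probability at least $z^2/4$. So this walk is produced, after slip,
by a policy giving every action probability at least $\bar\eps/4$.

The walk is reversible, with these weights as conductances. Its expected number of
visits to $s'$ before the goal is at most the total conductance at $s'$ times the
effective resistance from $s'$ to the goal \citep[Chapter~2]{lyons2016}. Bounding
the resistance along a shortest path, this product is at most
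\[
4z^{2d(s')-1}\sum_{k=1}^{d(s')}z^{1-2k}\le\frac4{1-z^2}=\frac4{(1-p)(1-\bar\eps)}.
\]
The expected time to the goal is at most $S$ times this.

Give each step reward $-1$. For every $\gamma<1$ we have $\Lambda\le\bar\Lambda$,
and $\eps_K$ increases with $\Lambda$, so Theorem~\ref{thm:rate} applies with
$\eps=\bar\eps$. It bounds $-\E V_\sigma(s)$ by the expected time just found. There
are finitely many pools and stationary deterministic routers, and each reaches the
goal in finite expected time because $p>0$. Letting $\gamma\to1$ proves (i).

\paragraph{Lower bound.}
Number the cells $0,\dots,S-1$ with the goal at $0$, and fix an optimal stationary
deterministic router. Let $t_i$ be the expected time from $i$ to $i-1$. Let $p_i^-$
and $p_i^+$ be the probabilities of stepping towards and away from the goal. For
$1\le i\le S-2$,
\[
t_i=(1+p_i^+t_{i+1})/p_i^-\ge R_it_{i+1},
\]
where $R_i$ is the least ratio $p_i^+/p_i^-$ among the actions offered at $i$. The
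$R_i$ are independent. Each equals $1/\bar\Lambda$ with probability $1-(3/4)^K$,
equals $\bar\Lambda$ with probability $4^{-K}$, and equals $1$ otherwise. Hence
\[
\E R_i-1=\frac{\bar\Lambda-1}{4^K\bar\Lambda}\bigl(\bar\Lambda-4^K+3^K\bigr)>0,
\]
and $\E T_\sigma(s)\ge\E t_1\ge(\E R_1)^{S-2}$. \qed

\section{The square grid}
\label{app:grid}

Call a directed edge \emph{open} if the pool at its tail offers that move. Call a
path \emph{monotone} if it uses only the moves east (E) and north (N). The
\emph{level} of a site $(i,j)$ is $i+j$, and its \emph{offset} is $i-j$.

\subsection{Published results used}

Let $\Pr_\rho$ denote undirected bond percolation on $\mathbb Z^2$ with density
$\rho$, and let $L(g)$ be the length of its shortest open path from $0$ to $g$.

\begin{enumerate}
\item[(P1)] If $\rho>1/2$, then $\inf_g\Pr_\rho(L(g)<\infty)>0$. This follows from
Kesten's theorem, uniqueness of the infinite cluster and Harris's inequality
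\citep{grimmett1999}. Moreover, for some $C$,
$\Pr_\rho(C|g|<L(g)<\infty)\to0$ as $|g|\to\infty$ \citep{antal1996}.
\item[(P2)] The critical density for an infinite open monotone path is at most
$2/3$ \citep{liggett1995}. Above the critical density there is a constant $v>0$
such that, almost surely on the event that such a path starts at $0$, the largest
offset reached on level $n$ by open monotone paths from $0$ is $(v+o(1))n$
\citep[Section~3]{durrett1984}.
\item[(P3)] On a finite product probability space, the probability that several
events are certified by pairwise disjoint sets of coordinates is at most the
product of their probabilities. This is the inequality of \citet{reimer2000},
iterated.
\end{enumerate}

\subsection{Two lemmas}

\begin{lemma}[Comparison]
\label{lem:compare}
With $\rho=1-(3/4)^K$, we have $\Pr(L_K(g)\le\ell)\ge\Pr_\rho(L(g)\le\ell)$ for all
$g$ and all finite $\ell$.
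\end{lemma}

\begin{proof}
Only finitely many sites matter. One site at a time, replace the pool by four
outgoing edges that are open independently with probability $\rho$. A shortest path
leaves a site at most once. So, given the other sites, the event either holds
regardless, or holds exactly when this site has an open edge in a certain set of
$j$ directions. The pool misses that set with probability
$(1-j/4)^K\le(3/4)^{jK}=(1-\rho)^j$. No replacement therefore raises the probability
of the event. Finally, breadth-first search from $0$ examines each edge in at most
one direction, so distances from $0$ have the same law in the directed and
undirected independent models.
\end{proof}

\begin{lemma}[Monotone paths die out with three options]
\label{lem:three}
If $K=3$, the probability that an open monotone path of length $n$ starts at $0$ is
at most $C_0e^{-c_0n}$, for absolute constants $C_0,c_0>0$.
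\end{lemma}

A site has $37/32>1$ open monotone edges on average, so counting paths is not
enough. The proof tracks the edge of the reachable set and one site behind it.

\begin{proof}
Identify a site on a given level by its first coordinate $i$. Its children on the
next level are $i+1$, if it offers E, and $i$, if it offers N. A site lacks a given
move with probability $u=27/64$, and lacks both with probability $1/8$. It offers E
but not N with probability $19/64$, and likewise N but not E.

Call a set of integers \emph{full} if it is $(-\infty,r]$, and \emph{gapped} if it
is $(-\infty,r]\setminus\{r-1\}$. Put $\xi_0=(-\infty,0]$ and $r_0=0$. Given $\xi_n$
on level $n$, let $r_{n+1}$ be its largest child. Let $\xi_{n+1}$ be the full set
with maximum $r_{n+1}$ if $r_{n+1}-1$ is also a child, and the gapped one
otherwise. Then $\xi_n$ contains every site on level $n$ that can be reached from
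$0$ by an open monotone path. Define
\[
\Phi_n=r_n-\tfrac18\mathbf 1\{\xi_n\text{ is gapped}\}.
\]
We bound the conditional mean increment of $\Phi$, translating so that $r_n=0$.

\emph{Suppose $\xi_n$ is full.} For $k\ge0$, we have $r_{n+1}\le-k$ exactly when the
top $k$ sites are childless and the next lacks E. This has probability $u8^{-k}$,
so $\E r_{n+1}=1-\frac87u=\frac{29}{56}$. The next set is gapped in at least two
disjoint cases:
\begin{itemize}
\item site $0$ offers E but not N, and site $-1$ lacks E;
\item site $0$ offers N but not E, site $-1$ lacks N, and site $-2$ lacks E.
\end{itemize}
Their total probability is $\frac{19}{64}(u+u^2)>\frac16$. The mean increment is
thus at most $\frac{29}{56}-\frac1{48}=\frac{167}{336}<\frac12$.

\emph{Suppose $\xi_n$ is gapped.} If site $0$ offers E, then $r_{n+1}=1$. If it
offers N but not E, then $r_{n+1}=0$. Otherwise the children are those of the full
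set with maximum $-2$. So
\[
\E r_{n+1}=\tfrac{37}{64}+\tfrac18\bigl(\tfrac{29}{56}-2\bigr)=\tfrac{11}{28}.
\]
The next set is gapped whenever site $0$ offers E but not N. The mean increment is
thus at most $\frac{11}{28}+\frac18\cdot\frac{45}{64}<\frac12$.

Given the past, the increment has one of two laws. Each is bounded above and has a
geometric lower tail. So there are $t,c_0>0$ with
$\E[e^{t(\Phi_{n+1}-\Phi_n-1/2)}\mid\xi_0,\dots,\xi_n]\le e^{-c_0}$. Markov's
inequality gives $\Pr(r_n\ge n/2)\le e^{t/8-c_0n}$. A monotone path of length $n$
ends with one of its two coordinates at least $n/2$, and symmetry between the
coordinates finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}}

By symmetry take $g_1,g_2\ge0$, and put $n=|g|$. Adding options only opens edges, so
we may take $K=3$ in (b) and (c), and $K=4$ in (d). In (b) and (d) we may also
assume that $n$ is large, since any fixed shortest path is open with positive
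probability.

\paragraph{(a)}
With one option the trajectory is deterministic, and cycles as soon as it repeats a
site. To reach $g$, its first $n+1$ sites must be distinct. Each of the $n-1$
intermediate sites, when first seen, points back to its predecessor with
probability $1/4$.

\paragraph{(b)}
Here $\rho=37/64>1/2$. Apply Lemma~\ref{lem:compare} and (P1).

\paragraph{(c)}
A self-avoiding path to $g$ of length at most $(1+\delta)n$ has $m\le\delta n/2$
steps west or south. They separate it into $m+1$ monotone segments, possibly empty,
of total length $n+m$. There are $\binom{n+2m}{m}$ choices of segment lengths and
$2^m$ choices of separating steps. A segment of length $k$ with a given start has
$k+1$ possible ends. By Lemma~\ref{lem:three}, its connection probabilities summed
over those ends are at most $C_1e^{-c_1k}$, for some $C_1\ge1$ and $c_1>0$.
Different segments are certified by the pools at disjoint sets of sites. Applying
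(P3) to each choice of endpoints and summing gives
\[
\Pr(L_3(g)\le(1+\delta)n)\le e^{-c_1n}\sum_{m\le\delta n/2}\binom{n+2m}{m}2^mC_1^{m+1}.
\]
The exponential growth rate of the sum in $n$ tends to zero with $\delta$. A small
enough $\delta$ proves (c).

\paragraph{(d)}
Here $\rho=175/256>2/3$. By Lemma~\ref{lem:compare} we may work under $\Pr_\rho$.
Decrease $\delta$ if necessary so that $\delta<v$. By (P2) there is $\theta>0$ such
that, for large $n$, with probability at least $\theta$ an open monotone path runs
from $0$ to a site on level $n$ of offset at least $\delta n$. That offset is at
least the offset of $g$. By lattice symmetry, with the same probability an open
monotone path runs to $g$ from a site on level $0$ of offset at least
$g_1-g_2+\delta n\ge0$.

Both events are increasing, so by Harris's inequality they hold together with
probability at least $\theta^2$. On each level, subtract the first path's offset
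from the second's. The difference is even and changes by at most two per level. It
starts nonnegative and ends nonpositive, so the paths meet. Joining them gives an
open path of length $n$ from $0$ to $g$. \qed

\end{document}
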